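\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\title{On noncompact attractors, their domains of attraction\\ and their compactifications}
\author{Claude}
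\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which topological spaces occur as closed, possibly unbounded, globally asymptotically stable sets in Euclidean spaces of unrestricted dimension. They are exactly the nonempty open subsets of finite-dimensional cell-like compacta. Each of them, suitably embedded, is uniformly globally asymptotically stable for a complete smooth vector field. More generally, if the domain of attraction of a closed asymptotically stable set in a manifold has the homotopy type of a compact connected polyhedron with finite fundamental group, then it has the shape of a finite-dimensional compactification of that set, and every such compactification comes from a Euclidean system. Among connected surfaces, precisely the plane domains occur as global attractors. For interiors of compact manifolds in a metastable range of dimensions, the criterion reduces to the vanishing of one homotopy class. Two counterexamples show that neither the hypothesis on the fundamental group nor the restriction on dimensions can be omitted.
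\end{abstract}

\noindent\textbf{Keywords:} domain of attraction, noncompact attractor, global asymptotic stability, shape, compactification

\section{Introduction}

The topology of an asymptotically stable set restricts the topology of its domain of attraction, and so limits what any continuous stabilizing feedback can achieve. For compact sets these restrictions are well understood. The domain of attraction of a compact submanifold is a tubular neighborhood \cite{Wilson,LYC}, and in particular deformation retracts onto it \cite{MB}. A general compact attractor has the same shape, in the sense of Borsuk, as its domain of attraction \cite{GS,KR}. Conversely, G\"unther and Segal \cite{GS} embedded every finite-dimensional compactum with the shape of a compact polyhedron as an attractor in a Euclidean space. The compact \emph{global} attractors in Euclidean spaces are, up to homeomorphism, the finite-dimensional cell-like compacta, that is, those with the shape of a point \cite{Garay,PRS,RS}. Thus the only closed manifold among them is a point.

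Many sets that one wants to stabilize are not compact. Examples are zero sets of outputs, synchronization diagonals, and the unbounded curves used in \cite{YMLC} to obtain global convergence in path following. Wilson \cite[Theorem 3.4]{Wilson} stated his tubular neighborhood theorem for noncompact submanifolds too. That statement would force every uniformly globally asymptotically stable submanifold of $\R^N$ to be contractible. Lin, Yao and Cao \cite{LYC} disproved it, with one example in a punctured plane and one in a complete surface. Jongeneel \cite{Jon} then characterized, by a cofibration condition for metric neighborhoods, when a closed uniformly asymptotically stable set is a strong deformation retract of its domain of attraction. Contractibility also survives under additional analytic hypotheses, for instance for the minimizers of a smooth globally Polyak--\L ojasiewicz function on $\R^N$ \cite{BCR}.

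These results describe when a noncompact attractor behaves like a compact one. They do not say what relation holds between an attractor and its domain in the remaining cases, or which noncompact spaces can attract all of $\R^N$. We answer the second question completely, and the first for domains of finite homotopy type with finite fundamental group.

\textit{Contributions}: Manifolds are smooth and second countable, and have no boundary unless one is mentioned. A compactum is a compact metrizable space. The notions of stability and shape are recalled in Section \ref{sec:pre}. Our first theorem says that closed global attractors are, up to homeomorphism, the open subsets of compact ones.

\begin{theorem}[Global attractors]\label{thm:global}
For a nonempty topological space $\cS$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cS$ is homeomorphic to a closed asymptotically stable set of a semiflow on a manifold, with contractible domain of attraction.
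\item $\cS$ is homeomorphic to an open subset of a finite-dimensional cell-like compactum.
\item $\cS$ is homeomorphic to a dense open subset of a finite-dimensional cell-like compactum.
\item For some $N$, there is a closed embedding of $\cS$ in $\R^N$ whose image consists of equilibria of a complete $C^\infty$ vector field and is uniformly globally asymptotically stable in the Euclidean distance.
\end{enumerate}
If $\cS$ is a manifold, the embedding in (d) can be chosen smooth.
\end{theorem}

In (a) the metric is arbitrary and the attraction need not be uniform. So the weak and the strong notions of global stability single out the same spaces. We call these spaces \emph{realizable}. The second theorem treats other domains. In it, a compactification of the attractor takes over the role that the attractor itself has in the compact theory.

\begin{theorem}[Domains of attraction]\label{thm:domain}
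Let $L$ be a compact connected polyhedron with finite fundamental group, $\cS$ a nonempty topological space, and $\alpha:\cS\to L$ a continuous map. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cS$ embeds as a closed asymptotically stable set of a semiflow on a manifold, with domain of attraction $\cD$, so that $\alpha$ is homotopic to the restriction of a homotopy equivalence $\cD\to L$.
\item $\cS$ embeds as an open subset of a finite-dimensional compactum $X$ so that $\alpha$ is homotopic to the restriction of a shape equivalence $X\to L$.
\item Condition (b) holds with $\cS$ dense in $X$.
\item Condition (a) holds for a complete $C^\infty$ vector field on some $\R^N$ that vanishes on $\cS$, and $\cS$ is uniformly asymptotically stable in the Euclidean distance.
\end{enumerate}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a) need no assumption on $\pi_1(L)$. If $\cS$ is a manifold, the embedding they produce in (d) can be chosen smooth.
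\end{theorem}

If $\cS$ is compact, then $X=\cS$ because $X$ is connected, and we are back in the classical setting. In contrast, by attaching an arc to $L$ at one endpoint, we see that a properly embedded smooth line in some $\R^N$ can have a domain of attraction homotopy equivalent to any given compact connected polyhedron.

For many manifolds, realizability can be decided by a computation.

\begin{theorem}\label{thm:meta}
Let $W$ be a compact connected $n$-manifold with nonempty boundary. If $\interior W$ is realizable, then the quotient map $W\to W/\partial W$ is null-homotopic. The converse holds if $W$ has a handle decomposition with all indices at most $k$, where $k\ge2$ and $3k\le 2n-3$.
\end{theorem}

\begin{coroll}\label{cor:examples}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A connected surface is realizable if and only if it is diffeomorphic to an open subset of $\R^2$. In that case Theorem \ref{thm:global}(d) holds with $N=3$.
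\item The tangent bundle of a closed connected oriented manifold $\cM$ of positive dimension is realizable if and only if $\chi(\cM)=0$.
\item Let $\cS$ be a smooth connected complex affine variety of complex dimension $k\ge3$ with $H_{k-1}(\cS;\Z)$ torsion-free. Then $\cS$ is realizable if and only if the intersection form on $H_k(\cS;\Z)$ vanishes.
\end{enumerate}
\end{coroll}

For instance, a cylinder, the plane minus a Cantor set and $T\mathrm{SO}(3)$ occur as global attractors. A punctured torus and $T\mathbb S^2$ do not, whatever the embedding, the metric and the semiflow.

Section \ref{sec:pre} collects definitions and three lemmas. Theorems \ref{thm:global} and \ref{thm:domain} are proved in Section \ref{sec:proof}, and the results on manifolds in Section \ref{sec:manifolds}. Section \ref{sec:counter} gives the two counterexamples, and Section \ref{sec:conclusion} lists what remains open.

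\section{Preparatory results}\label{sec:pre}

All maps are continuous, and $\simeq$ denotes homotopy. Let $\cM$ be a manifold with any metric that induces its topology, and let $\varphi$ be a continuous semiflow on $\cM$. For a nonempty closed set $\cS\subseteq\cM$, write $\cN_\epsilon=\{x:\dist(x,\cS)<\epsilon\}$.

\begin{defn}[Stability, cf.\ \cite{BS,LSW}]
The \emph{domain of attraction} $\cD$ of $\cS$ consists of all $x$ with $\dist(\varphi^t(x),\cS)\to0$ as $t\to\infty$. The set $\cS$ is \emph{asymptotically stable} if $\cD$ contains some $\cN_a$ and, for each $\epsilon>0$, there is $\delta>0$ with $\varphi^t(\cN_\delta)\subseteq\cN_\epsilon$ for all $t\ge0$. It is \emph{uniformly asymptotically stable} if, in addition, the convergence is uniform on some $\cN_a$. It is \emph{uniformly globally asymptotically stable} if
\[
\dist(\varphi^t(x),\cS)\le\beta(\dist(x,\cS),t)\qquad(x\in\cM,\ t\ge0)
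\]
for a function $\beta$ of class $\mathcal{KL}$.
\end{defn}

For a compact set in $\R^n$, asymptotic stability is always uniform, and the $\mathcal{KL}$ estimate holds whenever $\cD=\R^n$. The next lemma is the only place where the dynamics enters our necessary conditions. It is a version of a familiar argument \cite{MB,Jon}.

\begin{lemma}\label{lem:nbhd}
If $\cS$ is asymptotically stable, then $\cD$ is open, and there are open sets $O_i\subseteq\cD$, $i\ge1$, such that $\cS\subseteq O_i\subseteq\cN_{1/i}$, $\overline{O}_{i+1}\subseteq O_i$, and each inclusion $O_i\to\cD$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
The set $\cD=\bigcup_{t\ge0}(\varphi^t)^{-1}(\cN_a)$ is open and positively invariant. Put
\[
O(\epsilon)=\{x\in\cD:\varphi^t(x)\in\cN_\epsilon\text{ for all }t\ge0\}.
\]
This set is positively invariant and contains some $\cN_{\delta(\epsilon)}$. If $x\in O(\epsilon)$, choose $T$ with $\varphi^T(x)\in\cN_{\delta(\epsilon)}$. Points near $x$ stay in $\cN_\epsilon$ up to time $T$ and then lie in $\cN_{\delta(\epsilon)}$. Hence $O(\epsilon)$ is open.

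The open sets $(\varphi^t)^{-1}(O(\epsilon))$ increase with $t$ and cover $\cD$. So the semiflow deforms every map of a ball and its boundary into $(\cD,O(\epsilon))$, through maps of pairs, to a map into $O(\epsilon)$. By Whitehead's theorem, $O(\epsilon)\to\cD$ is a homotopy equivalence. Take $O_i=O(\epsilon_i)$ with $\epsilon_i\le1/i$ and $\epsilon_{i+1}<\delta(\epsilon_i)$.
\end{proof}

\begin{defn}[Shape, \cite{MS}]
A map $r:X\to Y$ of compacta is a \emph{shape equivalence} if it induces a bijection $[Y,R]\to[X,R]$ of sets of homotopy classes for every space $R$ of the homotopy type of a CW complex. A compactum is \emph{cell-like} if its map to a point is a shape equivalence.
\end{defn}

Contractible compacta are cell-like. Shape equivalences preserve connectedness and induce isomorphisms in \v Cech cohomology.

\begin{fact}[Continuity, {\cite[Chapter I, \S5]{MS}}]\label{fact:cont}
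If $X$ is the inverse limit of a sequence of compacta $X_i$, for example a decreasing intersection, then $[X,R]=\varinjlim[X_i,R]$ for every $R$ as above.
\end{fact}

\begin{fact}[\cite{Serre}]\label{fact:serre}
A finite connected complex with finite fundamental group has finitely generated homotopy groups. If $Y$ is simply connected and $\pi_j(Y)$ is finitely generated for $j<k$, then the Hurewicz map $\pi_k(Y)\to H_k(Y)$ has finitely generated kernel.
\end{fact}

\begin{fact}[\cite{Hall}]\label{fact:hall}
The class of polycyclic-by-finite groups is closed under subgroups, quotients and extensions. Every such group $\pi$ is finitely presented, and its group ring $\Z\pi$ is Noetherian.
\end{fact}

For $n\ge2$, call a space \emph{$n$-small} if each of its path components has polycyclic-by-finite fundamental group and finitely generated abelian groups $\pi_2,\dots,\pi_n$. The following lemma uses the method of Wall \cite{Wall}.

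\begin{lemma}[Finite approximation]\label{lem:finite}
Let $E$ be a CW complex of dimension at most $n$ with finitely many components, and let $v:E\to Z$ be a map to an $n$-small space. Then $v$ is homotopic to a composite
\[
E\xrightarrow{\ e\ }F\xrightarrow{\ z\ }Z,
\]
where $F$ is an $n$-small finite complex of dimension at most $n+1$, and $e$ is cellular, bijective on $\pi_0$, and surjective on the fundamental group of each component.
\end{lemma}

\begin{proof}
We treat the components of $E$ separately, so assume $E$ is connected. Replace $Z$ by a CW approximation of the relevant path component, and then by a covering space. In this way we may assume that $Z$ is connected and that $v$ is surjective on $\pi_1$. The space $Z$ is still $n$-small. Put $\pi=\pi_1(Z)$.

For $2\le k\le n+1$ we construct a finite complex $F^k$ of dimension at most $k$ and a map $F^k\to Z$ that is bijective on $\pi_j$ for $j<k$. A finite presentation of $\pi$ gives $F^2$. Given $F^k$ with $k\le n$, wedge on finitely many $k$-spheres so that the map becomes surjective on $\pi_k$. The $k$-th homology of the universal cover of $F^k$ is a submodule of a finitely generated free $\Z\pi$-module. By Fact \ref{fact:serre}, the Hurewicz map from $\pi_k(F^k)$ to this module has finitely generated kernel. So $\pi_k(F^k)$ is a Noetherian $\Z\pi$-module by Fact \ref{fact:hall}. The kernel of $\pi_k(F^k)\to\pi_k(Z)$ can therefore be killed by finitely many $(k+1)$-cells, which gives $F^{k+1}$.

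The complex $F=F^{n+1}$ is $n$-small, and $F\to Z$ is $n$-connected. Since $\dim E\le n$, the map $v$ lifts up to homotopy to a cellular map $e:E\to F$, which is surjective on $\pi_1$.
\end{proof}

The last lemma is essentially the realization theorem of G\"unther and Segal \cite{GS}; see \cite{Gunther,PRS} for differentiable versions. We include a proof because we need a $C^\infty$ field and a prescribed embedding.

\begin{lemma}[Compact attractors]\label{lem:compact}
Let $X\subseteq\R^m$ be compact and let $r:X\to L$ be a shape equivalence to a compact connected polyhedron. For large $n$ there is a complete smooth vector field on $\R^n\supseteq\R^m$ that vanishes on $X$ and makes $X$ asymptotically stable, with a domain of attraction $\cD_X$ such that $r$ is homotopic to the restriction of a homotopy equivalence $\cD_X\to L$. If $L$ is a point, $\cD_X$ is diffeomorphic to $\R^n$.
\end{lemma}

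\begin{proof}
Increasing $m$, replace $L$ by a homotopy equivalent compact $m$-manifold with boundary, which is a ball if $L$ is a point. Let $n\ge2m+2$. By Whitney's theorems and isotopy extension \cite{Hirsch}, every map of a compact $m$-manifold with boundary to an open subset of $\R^n$ is homotopic to a smooth embedding, and homotopic embeddings differ by a compactly supported diffeotopy. Closed tubular neighborhoods of $L$ are formed after adding a collar to $L$, and their corners are rounded.

Extend $r$ to an open neighborhood $U_0$ of $X$ in $\R^n$, and let $U\subseteq U_0$ be any smaller one. There is $s:L\to U$ such that $sr|_X$ is homotopic to the inclusion. Then $rsr|_X\simeq r|_X$, so $rs\simeq\id_L$. We may take $s$ to be a smooth embedding, with closed tubular neighborhood $T\subseteq U$. By Fact \ref{fact:cont}, $X$ has a compact neighborhood $P\subseteq U\cap\R^m$ in $\R^m$, with smooth boundary, whose inclusion in $U$ is homotopic to $sr|_P$. This inclusion is thus homotopic to an embedding into $\interior T$. After moving $s$ and $T$ by a diffeotopy of $U$, we have $X\subseteq\interior T$.

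Repeating this gives embeddings $s_i$ with $rs_i\simeq\id_L$ and closed tubular neighborhoods $T_i$ with $T_{i+1}\subseteq\interior T_i$ and $\bigcap T_i=X$. The map $r:\interior T_i\to L$ is a homotopy equivalence. Hence $s_i$ and $s_{i+1}$ are homotopic in $\interior T_i$, and so differ by a compactly supported diffeotopy. By uniqueness of tubular neighborhoods, $T_i\setminus\interior T_{i+1}$ is diffeomorphic to $\partial T_i\times[0,1]$.

Stacking these products identifies $\interior T_1\setminus X$ with $\partial T_1\times\R$, so that the sets $X\cup(\partial T_1\times(c,\infty))$ form a neighborhood basis of $X$. Multiply the coordinate field of the factor $\R$ by a positive function such that the product, extended by zero, is smooth and bounded on $\R^n$. Such a function is obtained from a partition of unity with sufficiently small weights. The resulting field makes $X$ asymptotically stable with $\cD_X=\interior T_1$.
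\end{proof}

\section{Proof of Theorems \ref{thm:global} and \ref{thm:domain}}\label{sec:proof}

The proof consists of three propositions. The first constructs a compactum from the dynamics, the second makes the attractor dense in it, and the third constructs a Euclidean system from the compactum.

\subsection{From an attractor to a compactum}

We replace the noncompact parts of smaller and smaller neighborhoods of $\cS$ by finite complexes, and pass to an inverse limit. The difficulty is that the homotopies supplied by the semiflow need not extend to any given compactification. We encode them as maps into path spaces and approximate these by Lemma \ref{lem:finite}. Finiteness properties of loop spaces are used in a related way by Calder and Siegel \cite{CS} to compare homotopy with uniform homotopy.

\begin{prop}\label{prop:compactify}
Let $\cS$ be asymptotically stable, and let $\rho:\cD\to L$ be a homotopy equivalence to a compact connected polyhedron with finite fundamental group. Let $n=\max\{2,\dim\cD\}$. Then $\cS$ is an open subset of a compactum $X$ of dimension at most $n+1$ that has a shape equivalence $r:X\to L$ with $r|_\cS\simeq\rho|_\cS$.
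\end{prop}

\begin{proof}
\emph{Step 1: polyhedral neighborhoods.} Triangulate $\cD$ and take $O_i$ from Lemma \ref{lem:nbhd}. Let $P_i$ be the union of those closed simplices of a sufficiently fine subdivision that meet $O_{i+1}$. Then $P_i$ is a closed connected subpolyhedron of $\cD$ with $O_{i+1}\subseteq P_i\subseteq O_i$, so $\bigcap P_i=\cS$. A homotopy inverse of $\rho|_{O_{i+1}}$ gives a map $s_i:L\to P_i$ such that
\begin{equation}\label{eq:s}
\rho s_i\simeq\id_L,\qquad s_i\rho|_{P_{i+1}}\simeq(\text{the inclusion }P_{i+1}\to P_i).
\end{equation}
Exhaust $\cD$ by compact subpolyhedra $C_i$ with $C_1=\emptyset$ and $C_i\subseteq\interior C_{i+1}$. Put $E_i=P_i\setminus\interior C_i$, and triangulate $P_i$ with $E_i$ as a subcomplex. Since $P_i$ is connected and $P_i\cap C_i$ is compact, $E_i$ has finitely many components.

\emph{Step 2: finite models.} We construct inductively $n$-small finite complexes $F_i$ of dimension at most $n+1$, and cellular maps $e_i:E_i\to F_i$ that are bijective on $\pi_0$ and surjective on fundamental groups. Given these, put
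\[
Q_i=P_i\cup_{e_i}F_i,
\]
and let $f_i:P_i\to Q_i$ be the natural map. Then $Q_i$ is a finite connected complex of dimension at most $n+1$, and $Q_i\setminus F_i=P_i\cap\interior C_i$. The map $f_i$ is surjective on $\pi_1$, being the pushout of the $1$-connected map $e_i$ along a cofibration. Along with $F_i$ we construct a map $r_i:Q_i\to L$ with $r_if_i\simeq\rho|_{P_i}$.

For $i=1$, apply Lemma \ref{lem:finite} to $\rho:E_1=P_1\to L$. This is allowed because $L$ is $n$-small, and it gives $Q_1=F_1$ and $r_1$.

Suppose stage $i$ is complete. By \eqref{eq:s}, $r_i$ is surjective on $\pi_1$. Its kernel has finite index and so is finitely generated. Attach finitely many $2$-cells to $Q_i$ to kill this kernel, and call the result $\widehat Q_i$. Its fundamental group is finite, so all its homotopy groups are finitely generated. Consider the fibration
\[
p:Y\to Q_i,\qquad Y=\{(q,\gamma):q\in Q_i,\ \gamma\text{ a path in }\widehat Q_i\text{ from }q\text{ to }f_is_ir_i(q)\}.
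\]
Its fibers are homotopy equivalent to $\Omega\widehat Q_i$. Put $Z=p^{-1}(F_i)$. The exact sequences $\pi_{k+1}(\widehat Q_i)\to\pi_k(Z)\to\pi_k(F_i)$ show that $Z$ is $n$-small.

On $P_{i+1}$ we have $f_is_ir_if_i\simeq f_is_i\rho\simeq f_i$ by \eqref{eq:s}. Such a homotopy defines a lift $v:P_{i+1}\to Y$ of $f_i|_{P_{i+1}}$, and $v$ maps $P_{i+1}\setminus\interior C_i$ into $Z$. Lemma \ref{lem:finite}, applied to $v|_{E_{i+1}}$, gives $e_{i+1}:E_{i+1}\to F_{i+1}$ and $z:F_{i+1}\to Z$.

The subpolyhedra $E_{i+1}$ and $P_{i+1}\cap\partial C_i$ of $P_{i+1}\setminus\interior C_i$ are disjoint. By the homotopy extension property we can therefore deform $v$, keeping it fixed on $P_{i+1}\cap C_i$ and keeping the image of $P_{i+1}\setminus\interior C_i$ in $Z$, until $v|_{E_{i+1}}=ze_{i+1}$. Now $v$ and $z$ together define a map $w:Q_{i+1}\to Y$. Put
\[
g_i=pw:Q_{i+1}\to Q_i,\qquad r_{i+1}=r_ig_i.
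\]
These maps have the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{p1} $g_if_{i+1}\simeq f_i|_{P_{i+1}}$ relative to $P_{i+1}\cap C_i$.
\item\label{p2} $g_i^{-1}(Q_i\setminus F_i)=P_{i+1}\cap\interior C_i$, and on this set $g_i$ is the inclusion.
\item\label{p3} $g_i\simeq f_is_ir_{i+1}$ as maps into $\widehat Q_i$.
\item\label{p4} $g_i$ extends to a map $\widehat Q_{i+1}\to Q_i$.
\end{enumerate}
Properties \ref{p1} and \ref{p2} hold by construction. The first gives $r_{i+1}f_{i+1}\simeq\rho|_{P_{i+1}}$, so the induction continues. The paths recorded by $w$ give \ref{p3}. For \ref{p4}, take a loop in $Q_{i+1}$ killed by $r_{i+1}$. It is homotopic to $f_{i+1}\ell$ for a loop $\ell$ in $P_{i+1}$, and $\rho\ell$ is null-homotopic. By \eqref{eq:s}, $\ell$ contracts in $P_i$. Hence $g_if_{i+1}\ell\simeq f_i\ell$ contracts in $Q_i$, as required.

\emph{Step 3: the limit.} Let $X=\varprojlim(Q_i,g_i)$, with projections $\pr_i$. This is a compactum of dimension at most $n+1$. The map $r=r_i\pr_i$ does not depend on $i$. Put $t_i=g_if_{i+1}s_{i+1}:L\to Q_i$. Then
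\begin{equation}\label{eq:t}
r_it_i\simeq\id_L,\qquad g_ig_{i+1}\simeq t_ir_{i+2}\quad\text{as maps into }Q_i.
\end{equation}
The first relation follows from \eqref{eq:s}. For the second, compose the homotopy \ref{p3} for $g_{i+1}$ with the extension \ref{p4} of $g_i$.

By Fact \ref{fact:cont}, any map from $X$ to a space $R$ of CW type is homotopic to some $u\,\pr_i$, and hence to $ut_ir$ by \eqref{eq:t}. If $u,u':L\to R$ satisfy $ur\simeq u'r$, then $ur_i\simeq u'r_i$ for some $i$, and hence $u\simeq u'$. So $r$ is a shape equivalence.

By \ref{p2}, the open set $\pr_i^{-1}(Q_i\setminus F_i)$ consists of the sequences whose entries from the $i$-th on are all equal to one point of $\bigcap_jP_j\cap\interior C_i=\cS\cap\interior C_i$. This identifies it homeomorphically with $\cS\cap\interior C_i$, compatibly as $i$ grows. Thus $\cS$ is an open subset of $X$, and $r=r_if_i$ on $\cS\cap\interior C_i$.

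Finally, \ref{p1} gives homotopies from $r_if_i|_\cS$ to $r_{i+1}f_{i+1}|_\cS$ that are stationary on $\cS\cap C_i$. Their infinite concatenation is eventually stationary near each point. It is therefore a homotopy from $r_1f_1|_\cS\simeq\rho|_\cS$ to $r|_\cS$.
\end{proof}

\subsection{Making the attractor dense}

\begin{prop}\label{prop:dense}
Let $\cS$ be a nonempty open subset of a finite-dimensional compactum $X$, and let $r:X\to L$ be a shape equivalence to a compact connected polyhedron. Then $\cS$ is a dense open subset of a finite-dimensional compactum $X'$ that has a shape equivalence $r':X'\to L$ with $r'|_\cS\simeq r|_\cS$.
\end{prop}

\begin{proof}
We may assume that $X\subseteq\R^m$ and that $F=X\setminus\cS$ is nonempty. Put $\sigma=\dist(\cdot,F)$. We drag a sequence of small pieces of $\cS$ towards the points of $F$.

Choose a sequence $b_j\in F$ having every point of $F$ as a cluster point. Let $G_j$ be the component of $\{x\in\R^m:\sigma(x)<1/j\}$ that contains $b_j$. The set $G_j\cap\cS$ has points with arbitrarily small $\sigma$. Otherwise $G_j\cap F$ would be a nonempty proper open and closed subset of the connected space $X$. So we can choose $a_j\in G_j\cap\cS$ with $\sigma(a_j)$ strictly decreasing, and paths $c_j:[0,1]\to G_j$ from $a_j$ to $b_j$.

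Take pairwise disjoint compact neighborhoods $A_j\subseteq G_j\cap\cS$ of $a_j$ in $\cS$, and maps $\psi_j:\cS\to[0,1]$ supported in $A_j$ with $\psi_j(a_j)=1$. For $\tau\in[0,1]$ define
\[
\gamma_\tau(a)=a-a_j+c_j(\tau\psi_j(a))\quad(a\in A_j),
\]
and put $\gamma_\tau(a)=a$ elsewhere on $\cS$. We take $A_j$ so small that $\gamma_\tau(A_j)\subseteq G_j$ for all $\tau$. The family $(A_j)$ is locally finite in $\cS$, so $\gamma$ is continuous. Moreover $\sigma(\gamma_\tau(a))\to0$, uniformly in $\tau$, as $\sigma(a)\to0$. Hence
\[
Y=(F\times\{0\})\cup\{(\gamma_\tau(a),\sigma(a),\sigma(a)a,\sigma(a)\tau):a\in\cS,\ \tau\in[0,1]\}\subseteq\R^m\times\R^{m+2}
\]
is compact. It is the disjoint union of $F$ and an open copy of $\cS\times[0,1]$. Put $Y_\tau=F\cup(\cS\times\{\tau\})$. Then $Y_0$ is a copy of $X$. Since $\gamma_1(a_j)=b_j$, the set $\cS\times\{1\}$ is dense in $X'=Y_1$.

Each inclusion $Y_\tau\to Y$ is a shape equivalence. Indeed, $Y_\tau$ is the decreasing intersection of the compact sets
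\[
F\cup\{(a,\tau'):|\tau'-\tau|\le\max\{0,2-k\sigma(a)\}\},\qquad k\ge1.
\]
Each of these is a deformation retract of $Y$, by a deformation along the intervals which is stationary where $\sigma(a)\le1/k$. So Fact \ref{fact:cont} applies. It follows that $r:Y_0\to L$ extends up to homotopy to a shape equivalence $Y\to L$. Let $r'$ be its restriction to $Y_1$. Its restriction to $\cS\times[0,1]$ shows that $r'|_\cS\simeq r|_\cS$.
\end{proof}

\subsection{From a compactification to a Euclidean system}

The first example of \cite{LYC} deletes an equilibrium from a compact attractor, and the state space becomes incomplete. We start from the same idea, but add a dimension and delete a half-line below each unwanted point. What remains is diffeomorphic to a Euclidean space. Density allows us to choose the diffeomorphism so that it respects distances to the attractor.

\begin{prop}\label{prop:slit}
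Let $\xi$ be a complete smooth vector field on $\R^n$ that vanishes on a compact asymptotically stable set $X$, with domain of attraction $\cD_X$. Let $\cS$ be a dense open subset of $X$. Then there are a complete smooth vector field on $\R^{n+1}$ and a closed embedding of $\cS$ onto a uniformly asymptotically stable set $\Sigma$ of equilibria, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The domain of attraction of $\Sigma$ is diffeomorphic to $\cD_X\times\R$, in such a way that projection to $\cD_X$ restricts to the inclusion of $\cS$.
\item If $\cD_X=\R^n$, then $\Sigma$ is uniformly globally asymptotically stable.
\item If $\cS$ is a smooth submanifold of $\R^n$, the embedding is smooth.
\end{enumerate}
\end{prop}

\begin{proof}
For the complete system
\begin{equation}\label{eq:product}
\dot x=\xi(x),\qquad\dot u=-u,
\end{equation}
the compact set $X\times\{0\}$ is asymptotically stable with domain $\cD_X\times\R$. This settles the case $\cS=X$, so assume that $F=X\setminus\cS$ is nonempty. The open set
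\[
\Omega=\R^{n+1}\setminus\big(F\times(-\infty,0]\big)
\]
is invariant under \eqref{eq:product} and meets $X\times\{0\}$ in $\cS\times\{0\}$.

\emph{Step 1: auxiliary functions.} Choose $\sigma:\R^n\to[0,\infty)$, smooth off $F$, with
\[
\tfrac12\dist(x,F)\le\sigma(x)\le2\dist(x,F).
\]
Choose positive numbers $\theta_k$ with $\theta_{k+1}<\theta_k/3$ such that
\begin{equation}\label{eq:dense}
\text{every point of $F$ is within $1/k$ of some $a\in\cS$ with }\theta_{k+1}\le\sigma(a)\le\theta_k.
\end{equation}
To do so, given $\theta_k$, use density to pick finitely many points of $\cS$ with $\sigma<\theta_k$ that come within $1/k$ of every point of $F$. Then take $\theta_{k+1}$ below their values of $\sigma$.

Put $h_k=\sqrt k$. Since $\log(\theta_k/\theta_{k+1})>1>h_{k+1}-h_k$, there is a smooth $\theta:\R\to(0,\infty)$ with $\theta(h_k)=\theta_k$ and $\theta'\le-\theta$. Put
\[
\mu(h)=1+\log(1+e^h),\qquad\eta=\mu\theta.
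\]
Then $\mu>1$ and $0<\mu'<1$. Hence $\eta'<0$, and both $\theta$ and $\eta$ decrease from $+\infty$ to $0$. Finally, let $\kappa:[0,\infty)\to\R$ be smooth and nonincreasing, with $\kappa=1$ near $0$ and $\kappa(s)=1-s$ for $s\ge1/2$.

\emph{Step 2: the diffeomorphism.} Define
\[
u(x,h)=\eta(h)\,\kappa\big(\sigma(x)/\theta(h)\big).
\]
This function is smooth, because it equals $\eta(h)$ near $F\times\R$. Since $1/2\le\kappa(s)+s\le3/2$,
\begin{equation}\label{eq:u}
\tfrac12\eta(h)\le u(x,h)+\mu(h)\sigma(x)\le\tfrac32\eta(h).
\end{equation}
We have $\partial_hu<0$ everywhere. Where $\sigma>\theta/2$ this follows from $u=\eta-\mu\sigma$. Where $\sigma<\theta$, the factor $\kappa(\sigma/\theta)$ is positive and nonincreasing in $h$, while $\eta'<0$.

For fixed $x$, we have $u\to+\infty$ as $h\to-\infty$. As $h\to+\infty$, we have $u\to0$ if $x\in F$ and $u\to-\infty$ otherwise. Write points of $\R^{n+1}$ in the form $p=(\mu(h)x,h)$. Then
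\[
\Phi(p)=(x,u(x,h))
\]
is a diffeomorphism from $\R^{n+1}$ onto $\Omega$. The pullback of \eqref{eq:product} by $\Phi$ is a complete smooth vector field. It vanishes on the closed set
\[
\Sigma=\Phi^{-1}(\cS\times\{0\})=\{(\mu(h)a,h):a\in\cS,\ \sigma(a)=\theta(h)\}.
\]

\emph{Step 3: comparison of distances.} Put $d=\dist(p,\Sigma)$ and $d'=\dist(\Phi(p),X\times\{0\})$. These are continuous functions of $p$ with the same zero set. We claim that along any sequence of points, $d$ is bounded if and only if $d'$ is, and $d\to0$ if and only if $d'\to0$.

Let $c=1+\max_{a\in X}|a|$, and let $(\mu(h')a,h')$ be a point of $\Sigma$ nearest to $p$. Then $|h-h'|\le d$ and $\mu(h)|x-a|\le cd$. Using $\mu(h)\le(1+d)\mu(h')$, we get
\[
\mu(h)\sigma(x)\le2cd+4\mu(h)\sigma(a)\le2cd+4(1+d)\eta(h-d).
\]
Together with \eqref{eq:u} and $\dist(x,X)\le cd$, this gives
\begin{equation}\label{eq:I}
d'\le3cd+(6+4d)\,\eta(h-d).
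\end{equation}
In the other direction, suppose $h\in[h_k,h_{k+1}]$. Apply \eqref{eq:dense} to a point of $F$ nearest to $x$. The resulting $a\in\cS$ has $\sigma(a)=\theta(h')$ for some $h'\in[h_k,h_{k+1}]$. Comparing $p$ with $(\mu(h')a,h')\in\Sigma$ gives
\[
d\le\mu(h)\dist(x,F)+\mu(h)/k+c\,(h_{k+1}-h_k).
\]
By \eqref{eq:u}, the first term is at most $2d'+3\eta(h)$. Since $h_k=\sqrt k$ and $\mu(h)\le h+2$ for $h\ge0$,
\begin{equation}\label{eq:II}
d\le2d'+o(1)\qquad\text{as }h\to+\infty,\text{ uniformly in }x.
\end{equation}

Now take a sequence along which $d$ or $d'$ is bounded. Then $x$ is bounded, and $h$ is bounded below. For $d$, this holds because $\dist(x,X)\le cd$ and the last coordinate is bounded below on $\Sigma$. For $d'$, it follows from \eqref{eq:u}. So every subsequence has a further subsequence along which either $p$ converges or $h\to+\infty$. In the first case the claim follows from continuity, and in the second from \eqref{eq:I} and \eqref{eq:II}.

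The claim means that $d\le\omega(d')$ and $d'\le\omega(d)$ for a function $\omega$ of class $\mathcal K_\infty$. Therefore uniform asymptotic stability passes from $X\times\{0\}$ to $\Sigma$, and so does the $\mathcal{KL}$ estimate when $\cD_X=\R^n$. The domain of attraction of $\Sigma$ is $\{(\mu(h)x,h):x\in\cD_X,\ h\in\R\}$. The embedding $a\mapsto\Phi^{-1}(a,0)$ has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:global} and \ref{thm:domain}]
In Theorem \ref{thm:domain}, the implication (a)$\Rightarrow$(b) is Proposition \ref{prop:compactify}, (b)$\Rightarrow$(c) is Proposition \ref{prop:dense}, and (d)$\Rightarrow$(a) is trivial. For (c)$\Rightarrow$(d), choose an embedding $\iota$ of $X$ in a Euclidean space, and apply Lemma \ref{lem:compact} and then Proposition \ref{prop:slit}. Only Proposition \ref{prop:compactify} uses the finiteness of $\pi_1(L)$.

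If $\cS$ is a manifold, we must first make $\iota$ a smooth embedding on $\cS$. For $\cS=X$ this is Whitney's theorem. Otherwise put $F=X\setminus\cS$ and $\sigma(a)=\dist(\iota(a),\iota(F))$. On $\cS$, choose a smooth map $\iota'$ with $|\iota'-\iota|<\sigma$, a smooth function $0<\sigma'<\sigma$, and a bounded smooth embedding $w$ into a Euclidean space. The map equal to $(\iota',\sigma',\sigma'w)$ on $\cS$ and to $(\iota,0,0)$ on $F$ is a continuous injection of $X$ and an immersion on $\cS$. We use it in place of $\iota$.

For Theorem \ref{thm:global}, let $L$ be a point. Before applying Proposition \ref{prop:slit}, identify the invariant open set $\cD_X$ of Lemma \ref{lem:compact} with $\R^n$. Part (ii) of that proposition then gives Theorem \ref{thm:global}(d).
\end{proof}

\section{Proof of Theorem \ref{thm:meta} and Corollary \ref{cor:examples}}\label{sec:manifolds}

We begin with a restriction that holds for every domain of attraction.

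\begin{prop}\label{prop:obstruction}
Let $\cS$ be asymptotically stable. Every map from $\cS$ to a CW complex that is constant outside a compact set extends over $\cD$ up to homotopy. In particular, if $\cS$ is a realizable manifold, then $H^j_c(\cS;G)\to H^j(\cS;G)$ is zero for all $j>0$ and all abelian groups $G$.
\end{prop}

\begin{proof}
Such a map extends to the closed subset $\cS\cup\{\infty\}$ of the one-point compactification of $\cD$. Its image lies in a finite complex, which is an absolute neighborhood retract. So it extends to an open neighborhood $U$ of $\cS\cup\{\infty\}$. The compact set $\cD\setminus U$ has positive distance from $\cS$, so $U$ contains some $O_i$ of Lemma \ref{lem:nbhd}. Since $O_i\to\cD$ is a homotopy equivalence, the first statement follows. For the second, apply it to maps into $K(G,j)$.
\end{proof}

The converse part of Theorem \ref{thm:meta} is a desuspension argument, in the spirit of \cite{BH}.

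\begin{proof}[Proof of Theorem \ref{thm:meta}]
Put $B=\partial W$ and $T=W/B$. For necessity, apply Proposition \ref{prop:obstruction} to the map $\interior W\to T$ that collapses a collar.

For the converse, put $q=n-k$. Then $q\ge3$ and $k\le2q-3$. The dual handles build $W$ from $B$ and have indices at least $q$. So $T$ is $(q-1)$-connected, $B$ is connected, and $\pi_1(B)\to\pi_1(W)$ is onto. A null-homotopy lifts the quotient map to a map of pairs $(W,B)\to(PT,\Omega T)$, where $PT\to T$ is the path fibration.

The space $\Omega T$ is simply connected and has finitely generated homotopy groups. Hence $B\to\Omega T$ extends to a weak equivalence $\Lambda\to\Omega T$, where $\Lambda\supseteq B$ is a complex with finitely many cells in each dimension. To build $\Lambda$, first kill $\pi_1(B)$, and then use Fact \ref{fact:serre} in each dimension.

Put $Y=W\cup_B\Lambda$. By excision, the boundary map $H_{j+1}(Y,\Lambda)\to\widetilde H_j(\Lambda)$ is identified with
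\[
\widetilde H_{j+1}(T)\cong H_{j+1}(W,B)\longrightarrow H_{j+1}(PT,\Omega T)\cong\widetilde H_j(\Omega T).
\]
This is a right inverse of the homology suspension, which is bijective for $j\le2q-3$ \cite[Chapter VIII]{Whitehead}. The exact sequence of $(Y,\Lambda)$ now gives $\widetilde H_j(Y)=0$ for $j\le k$.

Let $F_0$ be the union of $B$ and the $k$-skeleton of $\Lambda$, and put $X_0=W\cup_BF_0$. Since $k\ge2$, both spaces are simply connected. The space $Y$ is obtained from $X_0$ by attaching cells of dimension greater than $k$, and $X_0$ has the homotopy type of a finite complex of dimension at most $k$. So the reduced homology of $X_0$ is concentrated in degree $k$, where it is free of finite rank. By the relative Hurewicz theorem and $H_k(Y)=0$, the composite
\[
\pi_{k+1}(\Lambda,F_0)\cong H_{k+1}(\Lambda,F_0)\cong H_{k+1}(Y,X_0)\longrightarrow H_k(X_0)
\]
is onto. Thus a basis of $H_k(X_0)$ is represented by maps $\mathbb S^k\to F_0$. Attaching $(k+1)$-cells along them turns $X_0$ into a contractible finite complex in which $\interior W$ is open. Theorem \ref{thm:global} applies.
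\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(i) Use Proposition \ref{prop:obstruction} with $G=\Z/2$. The case $j=2$ excludes closed surfaces. By Poincar\'e duality, the case $j=1$ shows that any two closed curves have even intersection number, so the surface contains no handle and no M\"obius band. By the classification of noncompact surfaces \cite{Richards}, it is the complement of a nonempty closed totally disconnected set in $\mathbb S^2$. Every plane domain is of this form as well. Such a surface is diffeomorphic to a dense open subset of the open unit disk. The closed disk is a globally asymptotically stable set of equilibria of a complete radial field on $\R^2$, so Proposition \ref{prop:slit} applies with $n=2$.

(ii) The Thom class of $T\cM$ has compact support and restricts to the Euler class on the zero section. So realizability forces $\chi(\cM)=0$. If $\chi(\cM)=0$, a nowhere vanishing vector field splits $T\cM$ as $E\times\R$ for a manifold $E$. This is an open subset of the cone over the one-point compactification of $E$, which is a finite-dimensional contractible compactum.

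(iii) The squared distance from a generic point is a proper Morse function on $\cS$ with indices at most $k$ \cite[\S7]{Milnor}. Its critical set is discrete and semialgebraic, hence finite. So $\cS\cong\interior W$, and Theorem \ref{thm:meta} applies with $n=2k$. As $W/\partial W$ is $(k-1)$-connected, obstruction theory and the hypothesis on $H_{k-1}$ give
\[
[W,W/\partial W]\cong H^k(W;H_k(W,\partial W))\cong\mathrm{Hom}(H_k(W),H_k(W,\partial W)).
\]
By duality $H_k(W,\partial W)\cong\mathrm{Hom}(H_k(W),\Z)$, and the quotient map corresponds to the intersection form.
\end{proof}

\section{Two counterexamples}\label{sec:counter}

The first example shows that (a)$\Rightarrow$(b) in Theorem \ref{thm:domain} can fail when $\pi_1(L)$ is infinite. The second shows that the converse in Theorem \ref{thm:meta} can fail outside the stated range.

\subsection{$L$ has infinite fundamental group}

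Bestvina and Brady \cite{BB} construct a compact aspherical polyhedron $L$, a map $\lambda:L\to\mathbb S^1$ inducing a connected infinite cyclic cover $p:E\to L$, and a compact subpolyhedron $B\subseteq E$, with two properties. The group $H=\pi_1(E)$ is not finitely presented, and the preimage of $B$ in the universal cover of $E$ is acyclic. Here $L$ is the standard classifying space of the right-angled Artin group of a finite acyclic flag complex that is not simply connected, and $B$ is a level set of the lift of $\lambda$.

\begin{example}
Let $K$ be the mapping cylinder of $p|_B:B\to L$, and put $\cS=K\cup_BE$. Define $\alpha:\cS\to L$ by the retraction on $K$ and by $p$ on $E$. The map $\pi_1(B)\to H$ is onto and $H_*(E,B;\Z H)=0$. So $K\to\cS$ induces isomorphisms on $\pi_1$ and on the homology of universal covers. Hence $\alpha$ is a homotopy equivalence.

Condition (a) holds. Embed $\cS$ as a full subcomplex of a triangulation of some $\R^N$ with simplices of diameter at most $1$. Let $V$ be the simplexwise linear function equal to $0$ at the vertices of $\cS$ and to $1$ at all others, and put $\cM=\{V<1\}$. A point of $\cM\setminus\cS$ has the form $(1-v)a+vb$, with $a,b$ in one simplex, $V(a)=0$ and $V(b)=1$. Replacing $v$ by $e^{-t}v$ defines a semiflow that fixes $\cS$. In the metric $|x-y|+|V(x)-V(y)|$, the distance to $\cS$ lies between $V$ and $2V$. So $\cS$ is asymptotically stable with domain $\cM$, which deformation retracts onto $\cS$.

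Suppose (b) holds, with $r:X\to L$. Put $Y=X\setminus(K\setminus B)$, a compact set containing $E$. Since $r|_K$ is a homotopy equivalence, $\check H^*(Y,B)\cong\check H^*(X,K)=0$. The map $\lambda r$ is null-homotopic on $B$. As $[Y,\mathbb S^1]=\check H^1(Y)\cong H^1(B)$, it is null-homotopic on $Y$ too. So $r|_Y$ lifts to a map $Y\to E$, whose image lies in a finite connected subcomplex $E_0$. On $E$ this lift is homotopic to a deck transformation, because $r|_E\simeq p$. Thus $H$ is a retract of $\pi_1(E_0)$, and is therefore finitely presented. This is a contradiction.
\end{example}

\subsection{$W$ is outside the metastable range}

\begin{prop}\label{prop:knot}
Let $W$ be a compact connected orientable $3$-manifold whose boundary is one torus. Then $\interior W$ is realizable if and only if $W$ is the exterior of a knot in $\mathbb S^3$.
\end{prop}

\begin{proof}
The interior of a knot exterior embeds as an open subset of a closed $3$-ball, so it is realizable.

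Conversely, suppose $\interior W$ is open in a cell-like compactum $X$. After shrinking $W$ along a collar, we have $X=W\cup Y$ with $Y$ compact and $W\cap Y=B=\partial W$. The Mayer--Vietoris sequence gives $H^1(B)\cong H^1(W)\oplus\check H^1(Y)$ with integer coefficients. By duality, the image of $H^1(W)$ has rank one. So some map $Y\to\mathbb S^1$ restricts to a primitive class on $B$.

Let $V$ be the solid torus with boundary $B$ for which $B\to V\simeq\mathbb S^1$ represents this class. By Borsuk's homotopy extension theorem, the inclusion $B\to V$ extends over $Y$. Hence the inclusion $W\to W\cup_BV$ extends over $X$ and is null-homotopic. It is also surjective on $\pi_1$. So $W\cup_BV$ is simply connected, and is $\mathbb S^3$ by Perelman's theorem \cite{MT}.
\end{proof}

\begin{example}
The Poincar\'e homology sphere is obtained by surgery on a trefoil. Let $K_1$ be the core of the surgery, and let $W$ be the exterior of the connected sum of $K_1$ with a trefoil in $\mathbb S^3$.

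The class of $K_1$ normally generates the fundamental group of the Poincar\'e sphere, because the trefoil group is normally generated by its peripheral subgroup. So $W/\partial W$ is simply connected. Since $W$ has the homology of a circle and the homotopy type of a $2$-complex, the map $W\to W/\partial W$ is null-homotopic.

On the other hand, $W$ is the union of two trefoil exteriors and a product of a pair of pants with a circle, the circle being the meridian. Filling $\partial W$ along the meridian gives the Poincar\'e sphere. Any other filling turns the product into a Seifert manifold over an annulus, so the filled manifold contains an incompressible torus. No filling is $\mathbb S^3$. By Proposition \ref{prop:knot}, $\interior W$ is not realizable.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Up to homeomorphism, the closed globally asymptotically stable sets in Euclidean spaces are the nonempty open subsets of finite-dimensional cell-like compacta. More generally, a connected domain of attraction of finite homotopy type with finite fundamental group has the shape of a finite-dimensional compactification of the attractor, and there is no further restriction on the homotopy class of the inclusion.

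Three questions are not settled here. We have no bound for the ambient dimension in terms of $\dim\cS$ alone, apart from special cases such as surfaces. The systems we construct are stationary on the attractor, and we do not determine which other motions can be prescribed there. Finally, Section \ref{sec:counter} shows that domains with infinite fundamental group need a different description in general.

\end{document}
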